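# How many fits does stability need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagging makes any bounded learning algorithm stable under the deletion of a random training record. Reaching its guarantee, however, takes about as many model fits as there are records. We determine how many fits are needed by any method that treats the algorithm as a black box and combines its fits on large subsamples. For $n$ records, subsamples of size at least $n/2$, and a budget of $B$ fits, our results are as follows. (1) A new two-layer ensemble has mean-square instability $O(1/(n\log n))$ for real-valued predictions, using polynomially many fits. Bagging cannot go below order $1/n$ at any budget. (2) Every method, adaptive or not, has instability $\Omega(1/B+1/(n\log 2B)+1/n^2)$. Thus the cost of bagging is unavoidable, and improving its rate by a factor $n^{a}$ takes $\exp(\Omega(n^a))$ fits. (3) For methods that run their fits in parallel, we find the optimal order at every budget and output dimension $d$. Bagging is optimal among them until the budget reaches $n\,e^{\Theta(d)}$.

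## 1 Introduction

A learning algorithm is stable if deleting one training record changes its output only slightly. Stability yields generalization bounds [BE02] and valid jackknife prediction intervals [BCRT21]. It is rarely provable for modern algorithms, and it is hard to test from limited data [KB23]. An attractive alternative is to enforce it with a *wrapper*, which refits the algorithm on subsamples and combines the results.

Soloff, Barber and Willett [SBW24a, SBW24b] showed that bagging [Bre96] is such a wrapper. For every bounded algorithm and every dataset of size $n$, averaging over half-samples gives mean-square instability $O(1/n)$. To reach this level, their analysis needs on the order of $n$ fits, and this cost is a recognized limitation of the approach [SBW24c]. Two questions remain open. Can another wrapper reach the same stability with fewer fits? Can another wrapper do better than bagging with a polynomial number of fits?

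We answer the first question negatively and the second positively. Our contributions are the following.

(i) We introduce the **two-layer ensemble**, which takes a soft maximum within groups of fits and a soft minimum across groups. It improves on bagging by a factor logarithmic in the budget (Theorem 1 and Corollary 1). No rule applied to the outputs of independent bags alone can do this (Example 1).

(ii) We prove **lower bounds for all wrappers**, including adaptive ones (Theorem 2), and a bound for parallel wrappers that depends on the output dimension (Theorem 3).

(iii) We combine these into a **law for the number of fits** (Theorem 4 and Corollary 2). For real outputs and half-samples, the orders of instability are:

| Budget | Bagging | Best parallel wrapper |
|---|---|---|
| $B\le n$ | $1/B$ | $1/B$ |
| $n\le B\le e^n$ | $1/n$ | $1/(n\log(2B/n))$ |
| $B\ge e^n$ | $1/n$ | $1/n^2$ |

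The last column is also optimal for adaptive wrappers, except possibly in the window $n<B<n^{1+o(1)}$.

Section 2 sets up the problem and reviews earlier bounds. Section 3 presents the new ensemble, Section 4 gives the lower bounds, and Section 5 derives the law. Section 6 lists what remains open. Deferred proofs are in the appendix.

## 2 Preliminaries

This section defines wrappers and their instability, and then recalls what is known about them.

### 2.1 Notations

A dataset is a finite subset of a countably infinite set of records. Records are therefore distinct, as they are when they carry identifiers. We write $S\setminus i$ for $S$ without the record $i$.

A *base algorithm* $A$ is an arbitrary map from datasets to the closed Euclidean unit ball of $\mathbb R^d$. For $d=1$, its output may be a prediction at a fixed test point. For larger $d$, it may be a vector of class probabilities or parameters. A randomized algorithm is covered by fixing its seed.

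Fix integers $n>m\ge1$, the sample size and the smallest permitted subsample size, and put
$$k=n-m,\qquad p=m/n,\qquad s=\min\{m,k\}.$$
Logarithms are natural, $c$ and $C$ are positive universal constants, and $\asymp$ denotes equality up to such constants.

**Definition 1 (Wrapper).** A wrapper $F$ with budget $B$ receives a dataset $S$ of size $n$ or $n-1$, a random seed, and oracle access to $A$. It makes at most $B$ calls $A(T)$, with $T\subseteq S$ and $|T|\ge m$. It returns a point $F^A(S)$ in the convex hull of the answers. The wrapper is **parallel** if its calls do not depend on earlier answers. Its **instability** is
$$\beta^2(F)=\sup_A\ \sup_{|S|=n}\ \frac1n\sum_{i\in S}\mathbb E\,\|F^A(S)-F^A(S\setminus i)\|^2,$$
where the expectation is over the seed, which the two runs share.

This is the mean-square notion of [SBW24b]. By Markov's inequality, it implies the $(\varepsilon,\delta)$-stability of [SBW24a] whenever $\delta\varepsilon^2\ge\beta^2(F)$. The convex hull condition excludes wrappers that ignore $A$. It admits means, medians, trimmed means and votes, with arbitrary data-dependent weights. Wrappers are assumed measurable, and their computation outside the calls is unrestricted.

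We write $V_d(B)$ for the infimum of $\beta^2(F)$ over wrappers with budget $B$, and $V_d^{\parallel}(B)$ for the infimum over parallel ones. We drop the superscript $A$ when it is clear.

### 2.2 Bounds on the instability of a wrapper

Early analyses of bagging, such as [EEP05], need small bags or a base algorithm that is already stable. The following guarantee needs neither. Its first term is due to [SBW24a, SBW24b], and its second is the Monte Carlo error. Appendix A.1 includes a proof.

**Proposition 1.** Averaging $A$ over $B$ independent uniform $m$-subsets can be implemented as a parallel wrapper with
$$\beta^2\le\frac{m}{(n-1)k}+\frac{4p}{B}\le\frac{2p}{k}+\frac{4p}B.\tag{1}$$

The order of the first term is known to be tight for bagging itself [SBW24a]. Barber and Samworth [BS26] study stability guarantees for ensembling more generally. To our knowledge, no lower bound on the number of calls made by an arbitrary wrapper has been proved for this notion of stability.

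The closest lower bounds concern differential privacy. Wrappers that query exponentially many subsets can control the worst-case sensitivity of a black box [CD20, LRSS25], and the order $1/k^2$ that we obtain for real outputs with unlimited calls is implicit in that line of work. The papers [LRSS25, SS25] give query lower bounds for privacy, under accuracy requirements similar to our convex hull condition. Privacy protects every record, whereas $\beta^2$ averages over records, so those lower bounds do not apply here.

## 3 The Two-Layer Ensemble

In this section we construct a wrapper that passes the $p/k$ barrier in (1). The following example shows that replacing the mean of the bags by another statistic is not enough.

**Example 1.** Let $n=2m$ and $d=1$. Draw independent uniform $m$-subsets, and apply any rule that sees only the list of answers. Fix $z\in S$, and let $A(T)=1$ if $z\in T$ and $A(T)=-1$ otherwise.

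- On $S$, both $A$ and $-A$ produce independent fair signs. The output $F$ has the same law for the two algorithms.
- On $S\setminus z$, the output must be $-1$ for $A$ and $+1$ for $-A$.

Since $\mathbb E(F+1)^2+\mathbb E(F-1)^2\ge2$, the instability is at least $1/n=p/k$, whatever the budget.

Our construction uses an asymmetry. Deleting a random record can seldom raise a soft maximum of fits by much, although it may lower it sharply. A soft minimum has the opposite property. Nesting the two controls both directions, in the spirit of Lasry–Lions regularization [LL86].

**Definition 2 (Two-layer ensemble).** Let $1\le L\le k/44$, $I=\lceil16e^{12L}\rceil$ and $J=\lceil ke^{4L}\rceil$. On input $S$, do the following independently for $j=1,\dots,J$.

1. Form $U_j$ by dropping each record of $S$ independently with probability $\eta=k/(4n)$. If $|U_j|<m+k/2$, reset $U_j=S$.
2. Call $A$ on independent uniform $m$-subsets $T_{j1},\dots,T_{jI}$ of $U_j$.

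For $v\in\mathbb R^d$, set
$$\widehat Z_j(v)=\frac1I\sum_{l=1}^I e^{\langle v,A(T_{jl})\rangle-L},\qquad H_S(v)=-\log\Big(\frac1J\sum_{j=1}^J\frac1{\widehat Z_j(v)}\Big).$$
The output $F(S)$ is the average of $\nabla H_S(v)$ over the ball $\|v\|\le L$.

Differentiating shows that $\nabla H_S(v)$ is a convex combination of the answers, with weights proportional to $e^{\langle v,A(T_{jl})\rangle}/\widehat Z_j(v)^2$. Hence $F$ is a parallel wrapper. Averaging a gradient over a ball is the classical Steiner point construction (see, e.g., [BKL+20]). For $d=1$ it gives the closed form
$$F(S)=\frac1{2L}\log\frac{\sum_j\big(\sum_l e^{-LA(T_{jl})}\big)^{-1}}{\sum_j\big(\sum_l e^{LA(T_{jl})}\big)^{-1}}.$$

The next theorem is proved in Appendix A.2.

**Theorem 1.** The two-layer ensemble makes at most $ke^{20L}$ calls and satisfies
$$\beta^2(F)\le\frac{201\,d}{kL}.$$

When $m<n/2$, averaging copies of this ensemble over subsamples of size about $2m$ gains a further factor $p$. The details are in Appendix A.3.

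**Corollary 1 (All subsample sizes).** For $1\le L\le s/44$, there is a parallel wrapper with at most $4ke^{20L}$ calls and $\beta^2\le 6432\,pd/(kL)$.

**Remark.** Every call made by these wrappers is a uniform $m$-subset. Suppose that, on an i.i.d. sample of size $m$, the output of $A$ lies in a given convex set with probability at least $1-\delta$. Then the wrapped output lies in that set with probability at least $1-B\delta$. The wrapper does give weight to extreme fits, so we do not claim that it shares the variance reduction of bagging.

## 4 Budget-Restricted Wrappers

We now bound the instability of every wrapper from below. The hard algorithms depend only on the set of records in a call. The bounds therefore also cover calls with repeated or reordered records, provided that at least $m$ are distinct.

The first theorem identifies three obstructions: Monte Carlo error, the difficulty of finding atypical subsamples, and the fact that only $k$ records may be discarded. Its proof is in Appendix A.4.

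**Theorem 2.** For all $n,m,d$ and $B$,
$$V_d(B)\ge\max\Big\{\frac{4p}{\pi^2B},\ \ \frac{p}{520\,k\log(2B)},\ \ \frac1{8(k+1)^2}\Big\}.$$

For parallel wrappers the middle term can be sharpened, and it grows with the dimension.

**Theorem 3.** For all $n,m,d$ and $B$,
$$V_d^{\parallel}(B)\ge\frac{cp}{k}\cdot\frac{d}{d+\log(1+B/k)},\qquad V_d(B)\ge\frac{cp}{k}\cdot\frac{d}{d+\log\binom nm}.$$

In high dimension, even the constant in the guarantee for bagging cannot be improved by any wrapper. Appendix A.5 proves this together with Theorem 3.

**Proposition 2.** If $d\ge n$, then $V_d(B)\ge m/((n-1)k)$ for every $B$. Averaging over all $m$-subsets attains this value.

## 5 A Law for the Number of Fits

The upper and lower bounds meet in one formula. Define
$$\ell=\min\{\log(1+B/k),\,s\},\qquad \Phi_d(B)=\frac pB+\frac pk\cdot\frac d{d+\ell}.$$

**Theorem 4.** We always have $V_d(B)\le V_d^\parallel(B)\le C\,\Phi_d(B)$. Moreover, for any fixed $\alpha>0$:

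(a) $V_1^\parallel(B)\asymp\Phi_1(B)$ for all $n,m$ and $B$.

(b) $V_1(B)\asymp\Phi_1(B)$ whenever $B\le k$ or $B\ge k^{1+\alpha}$.

(c) $V_d^\parallel(B)\asymp\Phi_d(B)$ for every $d$, whenever $\log(1+B/k)\le s$ or $\alpha\le p\le1-\alpha$.

The lower constants in (b) and (c) may depend on $\alpha$.

*Proof.* If $\ell\le44d$, the upper bound follows from Proposition 1. Otherwise, apply Corollary 1 with $L=\ell/44$. This uses at most $4ke^{20\ell/44}\le k(e^\ell-1)\le B$ calls and gives $\beta^2\le Cpd/(k\ell)\le C'\Phi_d(B)$.

For the lower bounds, Theorem 2 always supplies the term $p/B$. We also have
$$\frac1{8(k+1)^2}\ge\frac1{32k^2}\ge\frac p{32ks},\tag{2}$$
because $p/s=\max\{m,k\}/(nk)\le1/k$. Part (a) follows from Theorem 3 when $\ell<s$, and from Theorem 2 and (2) when $\ell=s$.

For (b), if $B\le k$ then $\Phi_1(B)\le2p/B$. If $B\ge k^{1+\alpha}$ then $\log B\le(1+1/\alpha)\log(B/k)$, so Theorem 2 and (2) suffice.

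For (c), use the first bound of Theorem 3 when $\log(1+B/k)\le s$. Otherwise use the second, with $\log\binom nm\le n\le s/\alpha$. ∎

Inverting the bounds gives the number of fits needed for a prescribed stability. This form covers all wrappers, including adaptive ones.

**Corollary 2 (Number of fits).** Let $d=1$, and let $B^*$ be the least budget of a wrapper with $\beta^2\le p/(k\Lambda)$.

(a) If $1/k\le\Lambda\le1/4$, then $B^*\asymp k\Lambda$, and bagging attains this order.

(b) If $1/4\le\Lambda\le cs$, then $\log B^*\asymp\log k+\Lambda$.

(c) If $\Lambda>32s$, then no such wrapper exists.

*Proof.* Theorem 2 gives $B^*\ge4k\Lambda/\pi^2$ and $\log(2B^*)\ge\Lambda/520$. These are the lower bounds in (a) and (b); in (b), $k\ge1/(4c)$ is large when $c$ is small. The upper bound in (a) is (1) with $B=\lceil8k\Lambda\rceil$. The upper bound in (b) is Corollary 1 with $L=6432\Lambda$. Part (c) follows from Theorem 2 and (2). ∎

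## 6 Discussion and Conclusion

With half-samples, the $1/n$ guarantee of bagging requires order $n$ fits, however the fits are chosen and combined. A cheaper guarantee must use smaller subsamples or some knowledge of the algorithm. Beyond that budget, bagging stops improving, while the two-layer ensemble keeps gaining a factor logarithmic in the budget. Our constants are not optimized, and this gain is a statement about rates.

Three finer questions remain open.

1. For $k<B<k^{1+o(1)}$, adaptivity might replace $\log(B/k)$ by something as large as $\log B$.
2. For growing $d<n$ and $B>k$, we do not know whether adaptive wrappers can avoid the dependence on dimension.
3. When $d$ grows, $p$ tends to $0$ or $1$, and $B>ke^s$, our bounds for parallel wrappers can differ by a factor $O(\log(en/s))$.

## Appendix A Proofs of the main results

### A.1 Proof of Proposition 1

The following lemma is the bagging bound of [SBW24a, SBW24b].

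**Lemma 1.** Let $|U|=u>m$, and let $a$ map the $m$-subsets of $U$ to $\mathbb R^d$. Write $\bar a(U')$ for its mean over the $m$-subsets of $U'\subseteq U$. For a uniform $m$-subset $T$ of $U$,
$$\frac1u\sum_{i\in U}\|\bar a(U\setminus i)-\bar a(U)\|^2\le\frac{m}{(u-1)(u-m)}\,\mathbb E\|a(T)-\bar a(U)\|^2.$$

*Proof.* Summing over coordinates, we may take $d=1$. With $r=m/u$,
$$\bar a(U\setminus i)-\bar a(U)=-\frac{\operatorname{Cov}(a(T),\mathbf 1\{i\in T\})}{1-r}.$$
The covariance matrix of these indicators has operator norm $r(1-r)u/(u-1)$. By Cauchy–Schwarz, the sum over $i$ of the squared covariances is at most this norm times $\operatorname{Var}a(T)$. Divide by $u(1-r)^2$. ∎

*Proof of Proposition 1.* For each bag, let the seed assign independent uniform tags in $[0,1]$ to all records. The bag consists of the $m$ input records with the smallest tags.

For fixed $i$, the difference $F(S)-F(S\setminus i)$ is the mean of $B$ independent copies of a vector $D_i$. This vector has norm at most $2$, and it vanishes unless $i$ is in the bag, which has probability $p$. Hence
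$$\mathbb E\|F(S)-F(S\setminus i)\|^2\le\|\mathbb ED_i\|^2+4p/B.$$
Average over $i$ and apply Lemma 1. The variance there is at most $1$, since $\|A\|\le1$. ∎

### A.2 Proof of Theorem 1

Fix $A$, a dataset $S$ of size $n$, and a vector $v$ with $\|v\|\le L$. Put
$$\kappa=e^{-2L},\qquad X(T)=e^{\langle v,A(T)\rangle-L}\in[\kappa,1].$$
Call $U\subseteq S$ *small* if $|U|<m+k/2$. If $U$ is not small, let $\mu_U$ be the law of $X(T)$ for a uniform $m$-subset $T$ of $U$. Let $Z(U)$ be its mean, and let
$$G(U)=\mathbb E[1/\bar X],$$
where $\bar X$ is the mean of $I$ independent draws from $\mu_U$. If $U$ is small, set $G(U)=e^{2L}$. In both cases $1\le G(U)\le e^{2L}$.

We use the nonnegative function $\varphi(x)=x\log x-x+1$. Since $\varphi(e^t)=\int_0^t ye^y\,dy\ge t^2/2$ for $t\ge0$,
$$(\log x)_+^2\le2\varphi(x).\tag{3}$$

The first lemma shows that the bias caused by using only $I$ inner fits changes slowly with the law of those fits.

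**Lemma 2.** For a law $\mu$ on $[\kappa,1]$, let $b(\mu)=\mathbb E[1/\bar X]-1/\mathbb E\bar X$. Then $b(\mu)\ge0$ and $|b(\mu)-b(\mu')|\le W_1(\mu,\mu')$, where $W_1$ is the Wasserstein distance.

*Proof.* Nonnegativity is Jensen's inequality. Draw independent pairs $(X_l,X_l')$, $l\le I$, from an optimal coupling, and put $D_l=X_l'-X_l$. For $t\in[0,1]$, let $\bar X_t$ be the mean of the variables $X_l+tD_l$, and let $z_t=\mathbb E\bar X_t$. By symmetry,
$$\frac{d}{dt}\Big(\mathbb E\frac1{\bar X_t}-\frac1{z_t}\Big)=\mathbb E\big[D_1(z_t^{-2}-\bar X_t^{-2})\big].$$
The map $x\mapsto x^{-2}$ is $2\kappa^{-3}$-Lipschitz on $[\kappa,1]$. Conditionally on the first pair, the expectation of $|\bar X_t-z_t|$ is at most $1/I+1/(2\sqrt I)\le2/\sqrt I$. The derivative is therefore at most $4\kappa^{-3}I^{-1/2}\,\mathbb E|D_1|$ in absolute value. This is at most $W_1(\mu,\mu')$, because $I\ge16\kappa^{-6}$. Integrate over $t$. ∎

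The next lemma is the one-sided bound for the inner layer. Its entropy step is the entropic independence of uniform subsets [AJK+22], and it is close to the proof of Chang's inequality in [IMR14].

**Lemma 3.** For every $U\subseteq S$,
$$\frac1n\sum_{i\in U}\Big(\log\frac{G(U)}{G(U\setminus i)}\Big)_+^2\le\frac{17L}k.$$

*Proof.* If the sets $U\setminus i$ are small, every term is zero. Otherwise, put $u=|U|$ and $q=u-m\ge k/2$. Let $P$ be the uniform law on $m$-subsets of $U$, and let $Q$ have density $X/Z(U)$ with respect to $P$. This density is at most $e^{2L}$, so $\mathrm{KL}(Q\|P)\le2L$.

Set $x_i=Z(U\setminus i)/Z(U)$. Then $Q(i\notin T)=(q/u)x_i$, so the $x_i$ have mean $1$. Maclaurin's inequality gives $\mathbb E_P\prod_{i\in U\setminus T}x_i\le1$. By the variational formula for relative entropy,
$$\frac qu\sum_{i\in U} x_i\log x_i=\mathbb E_Q\sum_{i\in U\setminus T}\log x_i\le\mathrm{KL}(Q\|P)+\log\mathbb E_P\prod_{i\in U\setminus T}x_i\le2L.$$
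As $\sum_i x_i\log x_i=\sum_i\varphi(x_i)$, inequality (3) yields
$$\frac1u\sum_{i\in U}(\log x_i)_+^2\le\frac{4L}q.\tag{4}$$

Next let $w_i=W_1(\mu_U,\mu_{U\setminus i})=\int_0^1|\mu_U[0,x]-\mu_{U\setminus i}[0,x]|\,dx$. Apply Cauchy–Schwarz to the integral, and then Lemma 1 to each indicator $\mathbf 1\{X(T)\le x\}$. This gives
$$\frac1u\sum_{i\in U}w_i^2\le\frac1{4q}.\tag{5}$$

Write $b_i=b(\mu_{U\setminus i})\ge0$. Lemma 2 and $G(U\setminus i)\ge1$ imply
$$\frac{G(U)}{G(U\setminus i)}\le\frac{1/Z(U)+b_i}{1/Z(U\setminus i)+b_i}+w_i\le\max\{1,x_i\}(1+w_i).$$
The logarithm of this ratio is thus at most $(\log x_i)_++w_i$. By (4), (5) and $u\le n$, the quantity in the lemma is at most $8L/q+1/(2q)\le17L/k$. ∎

The outer layer turns this into a two-sided bound. For $S'\subseteq S$, define $Y(S')=\mathbb E\,G(U)$, where $U$ is obtained by dropping each record of $S'$ independently with probability $\eta$, without any reset.

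**Lemma 4.** With $y_i=Y(S\setminus i)/Y(S)$, we have $\frac1n\sum_{i\in S}(\log y_i)^2\le33L/k$.

*Proof.* Let $P$ be the law of $U$ on input $S$, and let $Q$ have density $G/Y(S)$ with respect to $P$. Again $\mathrm{KL}(Q\|P)\le2L$. We describe the random set for input $S\setminus i$ in two ways.

First, it has the law of $U$ conditioned on $i\notin U$. Hence $Q(i\notin U)=\eta y_i$. Since $P$ is a product measure,
$$2L\ge\sum_i\mathrm{KL}\big(\mathrm{Ber}(\eta y_i)\,\|\,\mathrm{Ber}(\eta)\big)\ge\eta\sum_i\varphi(y_i).$$
By (3) and $\eta n=k/4$, we get $\frac1n\sum_i(\log y_i)_+^2\le16L/k$.

Second, it has the law of $U\setminus i$. Hence $y_i=\mathbb E_Q[G(U\setminus i)/G(U)]$. Two applications of Jensen's inequality give
$$(-\log y_i)_+^2\le\mathbb E_Q\Big(\log\frac{G(U)}{G(U\setminus i)}\Big)_+^2.$$
The integrand vanishes when $i\notin U$, so Lemma 3 bounds the average over $i$ by $17L/k$. Add the two bounds. ∎

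*Proof of Theorem 1.* The number of calls is $IJ\le34ke^{16L}\le ke^{20L}$.

Let $S'$ be $S$ or $S\setminus i$. A reset requires that the number $N$ of dropped records exceed $k/2-1$. This has probability at most
$$2^{1-k/2}\,\mathbb E2^N\le2^{1-k/2}e^{k/4}\le2e^{-k/11}.$$
The variable $\widehat Y=e^{-H_{S'}(v)}$ is the mean of $J$ independent terms in $[1,e^{2L}]$. Given a set $U_j$ that was not reset, the $j$th term has mean $G(U_j)$. The logarithm is $1$-Lipschitz on $[1,\infty)$, so splitting into variance and squared bias gives
$$\mathbb E\big(H_{S'}(v)+\log Y(S')\big)^2\le\mathbb E\big(\widehat Y-Y(S')\big)^2\le\frac{e^{4L}}{4J}+4e^{4L-2k/11}\le\frac{17}k.$$
The last step uses $4L\le k/11$ and $e^{-k/11}\le11/(ek)$.

Put $D_i(v)=H_S(v)-H_{S\setminus i}(v)$. Together with Lemma 4, the last display gives, for any coupling of the two runs,
$$\frac1n\sum_i\mathbb E\,D_i(v)^2\le\frac{3(33L+17+17)}k\le\frac{201L}k.\tag{6}$$

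Finally, let $\omega$ be uniform on the unit sphere of $\mathbb R^d$. By the divergence theorem,
$$F(S)-F(S\setminus i)=\frac dL\,\mathbb E_\omega\big[D_i(L\omega)\,\omega\big].$$
The functions $\sqrt d\,\omega_1,\dots,\sqrt d\,\omega_d$ are orthonormal. Bessel's inequality therefore gives
$$\|F(S)-F(S\setminus i)\|^2\le\frac d{L^2}\,\mathbb E_\omega D_i(L\omega)^2.$$
Average over $i$ and the seed, and apply (6) at $v=L\omega$. ∎

### A.3 Proof of Corollary 1

If $p\ge1/2$, Theorem 1 suffices. Suppose $n>2m$, and let $F_0$ be the two-layer ensemble for sample size $2m$ and subsample size $m$. Put $r=(2m-1)/n\le2p$ and $M=\lceil1/r\rceil$.

Let $F$ be the mean of $M$ independent copies of the following procedure. Assign independent uniform tags to all records, and run $F_0$ on the $2m-1$ input records with the smallest tags. The number of calls is at most $Mme^{20L}\le2ne^{20L}\le4ke^{20L}$.

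Let $D_i$ be the change in one copy when $i$ is deleted. It vanishes unless $i$ was selected, which has probability $r$. Thus $\|\mathbb ED_i\|^2\le r\,\mathbb E\|D_i\|^2$, and
$$\mathbb E\|F(S)-F(S\setminus i)\|^2\le(r+1/M)\,\mathbb E\|D_i\|^2\le2r\,\mathbb E\|D_i\|^2.$$

Let $W$ consist of the $2m$ records of $S$ with the smallest tags, and let $j$ have the largest tag in $W$. For $i\in W\setminus j$, we have $D_i=F_0(W\setminus j)-F_0(W\setminus i)$. Given $W$, the record $j$ is uniform in $W$ and independent of the seed of $F_0$. Comparing both terms with $F_0(W)$ gives
$$\frac1n\sum_{i\in S}\mathbb E\|D_i\|^2\le4r\,\beta^2(F_0).$$
By Theorem 1,
$$\beta^2(F)\le8r^2\cdot\frac{201d}{mL}\le\frac{6432\,pd}{nL}\le\frac{6432\,pd}{kL}.\qquad∎$$

### A.4 Proof of Theorem 2

In this subsection and the next, $F$ is a wrapper with budget $B$, $\beta^2=\beta^2(F)$, and $S$ is a dataset of size $n$. Since $\beta^2$ is a supremum over algorithms, it also bounds the average over any random algorithm drawn independently of the seed.

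The first lemma says that a stable wrapper cannot respond strongly to a few of its calls. Its derivative bound is the sequential Cramér–Rao argument, known for decision trees as the O'Donnell–Servedio inequality [OS07].

**Lemma 5.** Let $A_0,A_1$ be base algorithms, and let $\mathcal D$ be the family of sets $T\subseteq S$ with $|T|\ge m$ on which they differ. Suppose that on input $S$ the expected number of calls in $\mathcal D$ is at most $N$, for every algorithm that agrees on each set with $A_0$ or $A_1$. Then
$$\|\mathbb EF^{A_1}(S)-\mathbb EF^{A_0}(S)\|\le\pi\sqrt{\beta^2N/p}.$$

*Proof.* For $a\in(0,1)$, draw independent $\mathrm{Ber}(a)$ bits $(x_T)_{T\in\mathcal D}$. Set $A(T)=A_{x_T}(T)$ on $\mathcal D$ and $A=A_0$ elsewhere. Fix a unit vector $e$ and, for now, the seed. Let $f=\langle e,F^A(S)\rangle$ and $f_i=\langle e,F^A(S\setminus i)\rangle$.

Expand $f$ in the orthonormal product basis of the bits, with coefficients $\hat f(\mathcal T)$ for $\mathcal T\subseteq\mathcal D$. The function $f_i$ does not depend on any $x_T$ with $i\in T$. Therefore
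$$\mathbb E_x(f-f_i)^2\ge\sum_{\mathcal T:\ i\in\bigcup\mathcal T}\hat f(\mathcal T)^2.$$
Every nonempty $\mathcal T$ covers at least $m$ records, so
$$\frac1n\sum_i\mathbb E_x(f-f_i)^2\ge p\operatorname{Var}_xf.\tag{7}$$

Let $\mathcal Q$ be the set of distinct calls in $\mathcal D$ on input $S$. A transcript has probability $\prod_{T\in\mathcal Q}a^{x_T}(1-a)^{1-x_T}$. Its score is $\sum_{T\in\mathcal Q}(x_T-a)/(a(1-a))$. This is a sum of martingale differences, with mean zero and variance $\mathbb E_x|\mathcal Q|/(a(1-a))$. The derivative of $\mathbb E_xf$ is the covariance of $f$ with the score, and so
$$\Big|\frac d{da}\mathbb E_xf\Big|\le\sqrt{\frac{\operatorname{Var}_xf\cdot\mathbb E_x|\mathcal Q|}{a(1-a)}}.$$
By (7) and Cauchy–Schwarz, the average of the right side over the seed is at most $\sqrt{\beta^2N/(p\,a(1-a))}$. Integrate using $\int_0^1da/\sqrt{a(1-a)}=\pi$, and maximize over $e$. ∎

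The second lemma is a score argument, related to those used in privacy lower bounds [CWZ21]. For $\rho>0$, draw independent vectors $\theta\sim N(0,\rho^2I_d)$ and $w_i\sim N(0,I_d)$ for $i\in S$. Let $\bar w$ be the mean of the $w_i$, and put
$$g_i=\theta+w_i-\bar w,\qquad\vartheta=\frac{\theta}{\rho\sqrt d},\qquad\frac1{|T|}\sum_{i\in T}g_i=\theta+\Delta_T.$$
The vectors $\Delta_T$ are independent of $\theta$. For $|T|\ge m$, each is centered Gaussian with covariance $(1/|T|-1/n)I_d\preceq\sigma^2I_d$, where
$$\sigma^2=\frac k{mn},\qquad n^2\sigma^2=\frac kp\ge1.$$

**Lemma 6.** Let $A(T)=h(\theta+\Delta_T)$ for a measurable map $h$ into the unit ball, and let $\gamma=\mathbb E\langle F^A(S),\vartheta\rangle$. Then
$$\beta^2\ge\frac{\gamma^2}{n^2\rho^2+1}.$$

*Proof.* Put $\zeta_i=w_i-\bar w+\theta/(n\rho^2)$. For $j\ne i$,
$$\operatorname{Cov}(\zeta_i,g_j)=\Big(-\frac1n+\frac1n\Big)I_d=0.$$
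By joint Gaussianity, $\zeta_i$ is independent of $(g_j)_{j\neq i}$. These vectors and the seed determine $F(S\setminus i)$, so $\mathbb E\langle F(S\setminus i),\zeta_i\rangle=0$. The mean of the $\zeta_i$ is $\theta/(n\rho^2)$. Hence
$$\frac1n\sum_i\mathbb E\langle F(S)-F(S\setminus i),\zeta_i\rangle=\frac{\gamma\sqrt d}{n\rho}.$$
Apply Cauchy–Schwarz, using $\mathbb E\|\zeta_i\|^2\le d(1+1/(n^2\rho^2))$. ∎

*Proof of Theorem 2.* If all answers lie on a coordinate axis, so does the output. We may therefore take $d=1$.

*First bound.* Apply Lemma 5 with $A_0\equiv-1$, $A_1\equiv1$ and $N=B$. The two outputs are $-1$ and $1$, so $2\le\pi\sqrt{\beta^2B/p}$.

*Second bound.* Use Lemma 6 with $h=\operatorname{sign}$. As is standard in query lower bounds, consider the run in which every answer equals $\operatorname{sign}\theta$. Its calls depend only on the seed and $\operatorname{sign}\theta$, so they are independent of the $w_i$. Let $M$ be the largest $|\Delta_T|$ over these calls. Then $\mathbb EM\le\sigma\sqrt{2\log(2B)}$.

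If $M<|\theta|$, the actual run coincides with this run, and $F(S)=\operatorname{sign}\theta$. Thus $F(S)\,\theta\ge|\theta|-2M$ in all cases. Choosing $\rho=8\sigma\sqrt{2\log(2B)}$ gives $\gamma\ge\sqrt{2/\pi}-1/4\ge1/2$. Therefore
$$\beta^2\ge\frac1{4\,(128(k/p)\log(2B)+1)}\ge\frac p{520\,k\log(2B)}.$$

*Third bound.* Take a pool of $n$ marked and $n$ unmarked records, and let $t=\lceil m/2\rceil$. Set $A(T)=1$ if $T$ contains at least $t$ marked records, and $A(T)=-1$ otherwise.

Let $a_r$ and $b_r$ be the expected outputs on uniform subsets of the pool with exactly $r$ marked records, of sizes $n$ and $n-1$ respectively. The convex hull condition forces $a_{t-1}=-1$ and $a_{t+k}=1$. Considering deletions of unmarked and marked records separately, Jensen's inequality gives
$$|a_r-b_r|\le\beta\sqrt{\frac n{n-r}},\qquad|a_{r+1}-b_r|\le\beta\sqrt{\frac n{r+1}}.$$
Sum over $t-1\le r\le t+k-1$. Each denominator runs through a range $t',\dots,t'+k$, for an integer $t'\ge m/2$. For such a range,
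$$\sum_{j=t'}^{t'+k}\frac1{\sqrt j}\le2\big(\sqrt{t'+k}-\sqrt{t'-1}\big)\le\frac{2(k+1)}{\sqrt{n/2}}.$$
It follows that $2\le4\sqrt2\,(k+1)\beta$, which is the claim. ∎

### A.5 Proof of Theorem 3 and Proposition 2

*Proof of Theorem 3.* Let $\Pi$ be the Euclidean projection onto the unit ball, which is $1$-Lipschitz. We apply Lemma 6 to
$$A(T)=\Pi\Big(\vartheta+\frac{\Delta_T}{\rho\sqrt d}\Big),\qquad\text{where}\quad\rho\sqrt d=9t,\quad t=\sigma(\sqrt d+\sqrt{2x}),$$
and $x\ge0$ is chosen below. For these parameters,
$$n^2\rho^2\le81\cdot\frac kp\cdot\frac{2d+4x}d.\tag{8}$$
We have $\mathbb E\|\vartheta\|^2=1$ and $\mathbb E\|\vartheta\|^4\le3$. Since $\min\{y,y^2\}\ge y^2-4y^4/27$ for $y\ge0$,
$$\mathbb E\langle\Pi\vartheta,\vartheta\rangle\ge5/9.\tag{9}$$

*Parallel wrappers.* We may assume $\beta^2\le p/k$. Take $x=\log(1+B/k)+7$. Gaussian concentration gives $\mathbb P(\|\Delta_T\|>t)\le e^{-x}$ for each fixed $T$ with $|T|\ge m$.

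Given $(\theta,w)$, define $A_0(T)=A(T)$ when $\|\Delta_T\|\le t$, and $A_0(T)=\Pi\vartheta$ otherwise. Every value of $A_0$ is within $1/9$ of $\Pi\vartheta$, and so is $F^{A_0}(S)$.

Let $N(w)$ be the expected number, over the seed, of calls with $\|\Delta_T\|>t$. The calls do not depend on the algorithm, so $\mathbb EN(w)\le Be^{-x}$. Lemma 5, applied to $A_0$ and $A$, gives
$$\big\|\mathbb E[F^A(S)\mid\theta,w]-\Pi\vartheta\big\|\le\frac19+\pi\sqrt{N(w)/k}.$$
The right side is independent of $\vartheta$, and its mean is at most $1/9+\pi e^{-7/2}\le2/9$. With (9) and $\mathbb E\|\vartheta\|\le1$, we get $\gamma\ge1/3$. Lemma 6 and (8) prove the first claim.

*All wrappers.* Take $x=\log\binom nm$. For $|T|\ge m$, the vector $\Delta_T$ is the average of $\Delta_{T'}$ over the $m$-subsets $T'$ of $T$. Gaussian concentration and the usual maximal inequality therefore give $\mathbb E\max_{|T|\ge m}\|\Delta_T\|\le t$. By the convex hull condition,
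$$\|F^A(S)-\Pi\vartheta\|\le\frac1{9t}\max_{|T|\ge m}\|\Delta_T\|.$$
Independence and (9) give $\gamma\ge4/9$. Lemma 6 and (8) prove the second claim. ∎

*Proof of Proposition 2.* Index $n$ of the coordinates by the records of $S$. For $T\subseteq S$ with $|T|\ge m$, set
$$A(T)=\frac{(m/|T|)\mathbf 1_T-p\mathbf 1_S}{\sqrt{pk}}.$$
The squared norm of the numerator is $m^2/|T|-m^2/n\le pk$, so these values lie in the unit ball.

Every output has the form $(w-p\mathbf 1_S)/\sqrt{pk}$ with $\sum_jw_j=m$. Let $w$ and $w'$ correspond to the inputs $S$ and $S\setminus i$. Then $w_i'=0$, and the entries of $w-w'$ sum to zero. Hence $\|w-w'\|^2\ge w_i^2\,n/(n-1)$. Since $\frac1n\sum_iw_i^2\ge p^2$,
$$\beta^2\ge\frac{p^2n}{(n-1)pk}=\frac m{(n-1)k}.$$
Lemma 1 shows that averaging over all $m$-subsets attains this value. ∎
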